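# Posterior Sampling for Decodable Markov Games with Memory: Self-Play Costs a Sum, an Adversary Costs a Product

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially observable Markov games whose latent state can be decoded from the last $m$ steps of play. A single agent with $A$ actions needs on the order of $A^m$ episodes to learn such an environment, and treating two players as one agent gives $(AB)^m$. We determine the correct dependence on the action sets under general function approximation. In self-play it is $A^m+B^m$, and the upper bound extends to Nash equilibria of general-sum games with any number of players. Against an adversary it is $A^mB^{m-1}$, even when the adversary follows a known equilibrium policy. Posterior sampling algorithms attain both rates with $\tilde O(\sqrt T)$ regret, and we prove matching lower bounds. The generalized eluder coefficient of these games contains the product in both settings, so it cannot yield the self-play rate. Our main tool rounds the posterior mean to a model with at most twice as many memory states as there are latent states.

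## 1 Introduction

Competitive reinforcement learning is usually studied in two settings. In self-play, the learner controls every player and looks for an equilibrium. In adversarial learning, she controls one player and tries to earn the value of the game. Qiu et al. (2023) analyze posterior sampling in both settings, using a generalized eluder coefficient (GEC) for each. For every class that they treat in both settings, the two coefficients receive the same bound.

One of these classes is the decodable partially observable Markov game (POMG), in which the current observation determines the latent state. The single-agent model behind it (Efroni et al., 2022) lets the decoder read the last $m$ steps, at a cost of $A^m$. This leads to our question:

> *When decoding takes $m$ steps of memory, do the players' exploration costs add or multiply, and does the answer depend on who controls the opponent?*

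In fully observable games the costs add. With memory, the natural state is a window of recent play, and windows already contain $(AB)^{m-1}$ action sequences. Freezing the opponent does not remove this product. Her actions can record the learner's old moves and carry them forward, which lengthens the memory of the learner's problem. We show that an adversary can force this cost and that self-play can always avoid it.

**Contributions.** Let $S$ be the number of latent states, $H$ the horizon and $T$ the number of episodes. Let $\omega$ measure the prior mass near the true model; one may take $\omega=1\vee\log|\mathcal F|$ for a finite model class $\mathcal F$.

1. For self-play we prove regret $O\big(SH^2\sqrt{(A^m+B^m)T\omega}\big)$, together with an $n$-player general-sum version (Theorem 1).
2. Against an adversary we prove regret $\tilde O\big(H^3\sqrt{SA^mB^{m-1}T\omega}\big)$ (Theorem 2).
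3. We show that both dependences on $A$ and $B$ are optimal (Theorem 3). When $A=B$, the two settings cost $A^m$ and $A^{2m-1}$.
4. We show that both GECs can be of order $A^mB^{m-1}/H^3$ or larger (Proposition 4).

The upper bounds depend on the observation space only through $\omega$. The results are statistical. We claim neither computational efficiency nor optimal dependence on $S$ and $H$.

**Related Works.** For one agent, Efroni et al. (2022) prove upper and lower bounds of order $A^m$. Chen, Bai and Mei (2022) give model-based algorithms, including one that estimates the model under all policies. Applied to joint actions, it finds equilibria at cost $(AB)^m$. This is the best earlier dependence on the actions that we know for $m\ge2$.

Additive bounds for fully observable games begin with Bai, Jin and Yu (2020). The closest general result is that of Foster, Foster, Golowich and Rakhlin (2023), who reduce equilibrium learning to single-agent problems with the other players frozen. Our lower bound shows that such a frozen problem can cost $A^mB^{m-1}$. Liu, Szepesvári and Jin (2022) study weakly revealing POMGs in both settings, and show that an adversary can make the multi-step version intractable. Their upper bounds, like those of Liu and Zhang (2023), depend on the joint action space.

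For finite state spaces, regret against the value can be made independent of $B$ (Tian et al., 2021), and the $\sqrt T$ rate without observing the opponent was obtained by Liu et al. (2026); see also Appel and Kosoy (2025). Applied to windows, these methods face $|\mathcal O|^m(AB)^{m-1}$ states.

We use several known ideas. The tilted posterior and its analysis follow Zhang (2022) and Foster, Golowich, Qian, Rakhlin and Sekhari (2023). The decoupling step uses coverability (Xie et al., 2023). Merging histories with similar futures comes from automata learning (Angluin, 1987; Ron, Singer and Tishby, 1998). The idea that a majority vote is either simple or exposed by a few queries appears in Hegedüs (1995). Our hard instance extends the combination lock of Krishnamurthy, Agarwal and Langford (2016).

**Notations.** We write $\mathrm{TV}$ for total variation and $D^2_{\rm He}(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, so that $\mathrm{TV}^2\le2D^2_{\rm He}$. Minimum and maximum are denoted by $\wedge$ and $\vee$.

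## 2 Problem Setup

**Partially Observable Markov Game.** There are $n$ players, $S$ latent states and a finite observation set $\mathcal O$. Player $i$ has $A_i$ actions, and $u=(u^1,\dots,u^n)$ denotes a joint action. A model $f$ consists of transitions $\mathbb T_{f,h}(s'|s,u)$ and emissions $\mathbb O_{f,h}(o|s)$. The rewards $r^i_h(o_h,u_h)\in[0,1]$, $1\le h\le H$, are known. A dummy step $0$, with one state, one action and no reward, generates $s_1$.

As in Qiu et al. (2023), all players see the history $x_h=(o_1,u_1,\dots,u_{h-1},o_h)$ and then act simultaneously. Policies may depend on the whole history. Let $P_f^\sigma$ be the law of the trajectory $\tau=(x_H,u_H)$ under a joint policy $\sigma$. Let $P_f(x_h)$ and $P_f(\tau)$ be the probabilities of the observations when the actions are forced. Then $P^\sigma_f(\tau)$ equals $P_f(\tau)$ times a factor that does not depend on $f$.

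**Decodability.** The *window* $z_h$ consists of the last $m$ observations in $x_h$ and the $m-1$ joint actions between them. For $h\le m$ it is all of $x_h$.

**Definition 1.** A model $f$ is *$m$-step decodable* if there are maps $\phi_{f,h}$ such that $s_h=\phi_{f,h}(z_h)$ almost surely under every joint policy.

The case $m=1$ is the decodable POMG of Qiu et al. (2023). We extend $\phi_{f,h}$ arbitrarily to all windows and define the *window kernels*
$$P_{f,h}(o|z,u)=\sum_{s'}\mathbb T_{f,h}(s'|\phi_{f,h}(z),u)\,\mathbb O_{f,h+1}(o|s'),\qquad 0\le h<H.$$
They generate $P_f^\sigma$ under every $\sigma$. We write $z'$ for the window that follows $(z,u,o)$.

**Function Approximation.** The learner has a prior $p^0$ on a model class $\mathcal F$.

**Assumption 1.** Every model in $\mathcal F$ is $m$-step decodable, and the true model $f^*$ lies in $\mathcal F$.

Different models may have different decoders. Following Qiu et al. (2023), set
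$$\omega(\beta,p^0)=\inf_{\varepsilon>0}\{\beta\varepsilon-\log p^0(\mathcal F(\varepsilon))\},\qquad \mathcal F(\varepsilon)=\{f:\ \sup_\sigma\mathrm{KL}(P^\sigma_{f^*}\|P^\sigma_f)\le\varepsilon^2\}.$$
Throughout, $\omega\in[1,T]$ is a known upper bound on $\omega(2T,p^0)$. All selections are taken to be measurable. The estimation error of a distribution $p$ on $\mathcal F$ under $\sigma$ is
$$\mathcal E(p,\sigma)=\mathbb E_{f\sim p}D^2_{\rm He}(P_f^\sigma,P^\sigma_{f^*}).$$

**Self-Play and Adversarial Learning.** Let $V^\pi_{f,i}$ be the expected total reward of player $i$. The Nash gap of a product policy $\pi$ is
$$\mathrm{Gap}_f(\pi)=\sum_i\Big(\max_{\pi_i'}V_{f,i}^{\pi_i',\pi_{-i}}-V^\pi_{f,i}\Big).$$
In round $t$ of self-play, the learner announces $\pi^t$ and runs one episode with an exploration policy $\sigma^t$ of her choice. Her regret is $\mathrm{Reg}^{\rm sp}(T)=\sum_t\mathrm{Gap}_{f^*}(\pi^t)$.

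In a two-player zero-sum game, we write $u=(a,b)$, $A=A_1$, $B=A_2$ and $r=r^1=1-r^2$. The players' policies are $\pi$ and $\nu$, and $V_f^*$ is the value. The Nash gap is then the duality gap used by Qiu et al. (2023).

In adversarial learning, the learner picks $\pi^t$. The opponent then picks $\nu^t$, knowing $f^*$, the past and $\pi^t$, and the pair is played. The regret is $\mathrm{Reg}^{\rm adv}(T)=\sum_t(V^*_{f^*}-V_{f^*}^{\pi^t,\nu^t})$.

## 3 Posterior Sampling for the Self-Play Setting

An exploiter can learn cheaply if the other players have little memory. We therefore want an equilibrium with little memory that is good for the posterior as a whole. The posterior mean does not supply one directly, because a mixture of $S$-state models can have very many states.

**Rounding the Posterior.** For a distribution $p$ on $\mathcal F$, define the mean model and the *disagreement* by
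$$\bar P^\sigma=\mathbb E_{f\sim p}P_f^\sigma,\qquad \delta(p)=\max_\sigma\,\mathbb E_{f\sim p}\mathrm{TV}(P_f^\sigma,\bar P^\sigma).\tag{1}$$
The maximum is outside the expectation. Thus $\delta(p)$ can be tiny even when every model differs greatly from the mean under some policy of its own.

A *finite-memory model* $\hat P$ has memory states $y_h\in\mathcal Y_h$, with $|\mathcal Y_0|=1$. It draws $o_{h+1}\sim\hat P_h(\cdot|y_h,u_h)$ and computes $y_{h+1}$ deterministically from $(y_h,u_h,o_{h+1})$.

**Proposition 1 (Rounding).** For every $p$ there is a finite-memory model $\hat P$ such that:

1. $|\mathcal Y_h|\le2S$ for all $h$.
2. $\hat P_h(o|y,u)\le\mu_{h+1}(o)$ for all $(y,u)$, where $\sum_o\mu_{h+1}(o)=S$.
3. $\mathrm{TV}(\hat P^\sigma,\bar P^\sigma)\le9SH\,\delta(p)$ for every joint policy $\sigma$.

Every player can compute $y_h$ from the history. Backward induction therefore gives a Nash equilibrium of $\hat P$ that reads only $(y_h,o_h)$ at step $h$. It remains an equilibrium when history-dependent deviations are allowed.

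**Posterior Sampling for the Exploiters.** Half of the episodes run the maximizer in (1), which keeps the rounding accurate. In the others, one player best responds under a posterior sample. The posterior is tilted toward models in which the announced policies were exploitable. Let $\Lambda=\sum_iA_i^{m/2}$.

> **Algorithm 1 (Self-play).** For $t=1,\dots,T$:
>
> 1. Set $p^t(f)\propto p^0(f)\exp\sum_{s<t}\big[\gamma\,\mathrm{Gap}_f(\pi^s)+\tfrac12\log P_f(\tau^s)\big]$.
> 2. Round $p^t$ to $\hat P$. Announce a Nash equilibrium $\pi^t$ of $\hat P$ that reads only $(y_h,o_h)$.
> 3. With probability $1/2$, let $\sigma^t$ attain $\delta(p^t)$. Otherwise draw player $i$ with probability $A_i^{m/2}/\Lambda$, draw $f\sim p^t$, and obtain $\sigma^t$ from $\pi^t$ by letting player $i$ best respond under $f$.
> 4. Run $\sigma^t$ and observe $\tau^t$.

### 3.1 Regret Analysis for the Self-Play Setting

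The first result bounds the average gap under the posterior by the estimation error in the same round.

**Proposition 2.** Let $K=120SH^2\Lambda$. In every round,
$$\mathbb E_{f\sim p^t}\mathrm{Gap}_f(\pi^t)\le K\sqrt{\mathbb E_{\sigma^t}\mathcal E(p^t,\sigma^t)}.$$

**Theorem 1.** Under Assumption 1, Algorithm 1 with $\gamma=K^{-1}\sqrt{\omega/T}$ satisfies
$$\mathbb E[\mathrm{Reg}^{\rm sp}(T)]\le240\,SH^2\Big(\sum_{i=1}^nA_i^{m/2}\Big)\sqrt{T\omega}.$$

For two players, a uniformly chosen $\pi^t$ therefore has expected gap at most $\varepsilon$ after $O(S^2H^4(A^m+B^m)\omega/\varepsilon^2)$ episodes.

## 4 Posterior Sampling for the Adversarial Setting

We now consider two-player zero-sum games. A window and the current joint action contain $(AB)^m$ action sequences. To save the last factor of $B$, the learner draws a fresh model at each step, so that the opponent cannot adapt her current action to it. Each new model must be at least as optimistic as the one it replaces.

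**Penalized Values.** Let $V_{f,h}(z)$ and $\pi_{f,h}(\cdot|z)$ be the values and maximin strategies obtained by backward induction with the window kernels of $f$. In particular, $V_{f,0}=V_f^*$.

Resampling helps little when the current model is among the few most optimistic ones, so we penalize that event in advance. Given $p$ and $\lambda\in(0,1]$, set $C_{f,g,H}=0$ and define, for $h=H,\dots,1$,
$$\begin{aligned}
U_{f,h}(z)&=V_{f,h}(z)-\mathbb E_{g\sim p}C_{f,g,h}(z),\\
q_{f,h}(z)&=p\{f':U_{f',h}(z)\ge U_{f,h}(z)\},\\
c_{f,h}(z)&=H\big(1\wedge\lambda/q_{f,h}(z)\big),\\
C_{f,g,h-1}(z)&=\max_u\ \mathbb E_{o\sim P_{g,h-1}(\cdot|z,u)}\big[c_{f,h}(z')+C_{f,g,h}(z')\big].
\end{aligned}\tag{2}$$
The first line also defines $U_{f,0}$. Here $q$ is the rank of $f$ in the posterior, $c$ is its penalty, and $C_{f,g,h}$ is its worst-case future penalty under the dynamics $g$.

> **Algorithm 2 (Adversarial opponent).** For $t=1,\dots,T$:
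>
> 1. Set $p^t(f)\propto p^0(f)\exp\sum_{s<t}\big[\gamma V_f^*+\tfrac12\log P_f(\tau^s)\big]$ and compute (2) with $p=p^t$.
> 2. Draw $f_0\sim p^t$.
> 3. At each step $h$, draw $f_h$ from $p^t$ conditioned on $U_{f_h,h}(z_h)\ge U_{f_{h-1},h}(z_h)$. Play $a_h\sim\pi_{f_h,h}(\cdot|z_h)$.

Averaging over the private draws $f_0,\dots,f_H$ gives an ordinary history-dependent policy $\pi^t$, which the opponent may know.

### 4.1 Regret Analysis for the Adversarial Setting

**Proposition 3.** For every opponent policy $\nu$, with $\mathcal E=\mathcal E(p^t,(\pi^t,\nu))$,
$$\mathbb E_{f\sim p^t}V_f^*-V_{f^*}^{\pi^t,\nu}\le H^2S(AB)^{m-1}\lambda\log\frac e\lambda+\frac{2H^2A}{\lambda}\mathcal E+6H^3\sqrt{\mathcal E}.$$

**Theorem 2.** Let $d=SA^mB^{m-1}$ and $T\ge16H^2d\omega$. Under Assumption 1, Algorithm 2 with $\gamma=H^{-3}\sqrt{\omega/(dT)}$ and $\lambda=4\gamma H^2A$ satisfies
$$\mathbb E[\mathrm{Reg}^{\rm adv}(T)]\le24H^3\sqrt{SA^mB^{m-1}T\omega}\,\log(eT).$$

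For smaller $T$, the right side exceeds the trivial bound $HT$. The next theorem complements both upper bounds.

**Theorem 3.** Let $m,A\ge2$ and $B,T\ge1$. For each statement below there is a class $\mathcal F$ of zero-sum $m$-step decodable POMGs with
$$S=m+2,\qquad|\mathcal O|=3,\qquad H\le m+2+m\log_2B,\qquad|\mathcal F|\le(AB)^m,$$
on which every algorithm satisfies the statement for some $f^*\in\mathcal F$.

**(a)** $\mathbb E[\mathrm{Reg}^{\rm adv}(T)]\ge\frac1{16}\big(T\wedge\sqrt{A^mB^{m-1}T}\big)$. The opponent uses one deterministic policy, which is known to the learner and minimax optimal in every model.

**(b)** $\mathbb E[\mathrm{Reg}^{\rm sp}(T)]\ge\frac1{16}\big(T\wedge\sqrt{(A\vee B)^mT}\big)$.

On these classes, the upper and lower bounds agree up to factors polynomial in $m$ and $\log(ABT)$.

## 5 Theoretical Analysis

**Example.** The class in Theorem 3(a) is a combination lock whose password is longer than $m$. It is decodable because the rules make the opponent repeat the learner's earlier moves in her own actions. If she fails to do so while the learner is on the correct path, she loses.

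An equilibrium opponent can repeat faithfully, and then the learner must search through whole passwords. In self-play, the learner can make the opponent deviate, which tests one prefix at a time.

The same class limits the GEC approach. Both coefficients of Qiu et al. (2023), with their exploration policy $\sigma^t=(\pi^t,\nu^t)$ and their choice $\epsilon=1/\sqrt{HT}$, must satisfy
$$\sum_{t\le T}\big(V_{f^t}^{\sigma^t}-V_{f^*}^{\sigma^t}\big)\le\Big[d_{\rm GEC}\sum_{h}\sum_{s<t\le T}D^2_{\rm He}\big(P^{\sigma^s}_{f^t}|_h,P^{\sigma^s}_{f^*}|_h\big)\Big]^{1/2}+\big(2H\sqrt{d_{\rm GEC}}+1\big)\sqrt{HT}.\tag{3}$$
Here $|_h$ restricts to the first $h$ steps, and $\pi^t$ is maximin for $f^t$. The policy $\nu^t$ is arbitrary for the adversarial GEC. For the self-play GEC it is any best response to $\pi^t$ under some model.

**Proposition 4.** Take the class of Appendix A with $\Delta=1/4$, and suppose its size $N\ge A^mB^{m-1}/2$ exceeds $64H$. At $T=N-1$, both GECs are at least $(N-1)/(256H^3)$.

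**Discussion of $\omega$.** For the class of all two-player $m$-step decodable models, Appendix B gives a prior with $\omega=\tilde O(H(S^2AB+S|\mathcal O|))$. This does not depend on $m$. Tabular self-play thus needs $\mathrm{poly}(S,|\mathcal O|,A,B,H)\cdot\tilde O((A^m+B^m)/\varepsilon^2)$ episodes, with a polynomial of fixed degree.

**Proof Sketch of Theorem 1.** Among any $2S$ histories, each model assigns the same state to at least $S$ pairs. If the models agree with their mean on each fixed test, some pair must have nearly the same future under the mean. Merging such histories gives Proposition 1. Against the resulting policies, a deviator controls a window only through its first observation, the memory state and her own $m$ actions. This gives coverability $2S^2A_i^m$, and decoupling yields Proposition 2.

**Proof Sketch of Theorem 2.** Resampling never lowers $U$, so the penalized values telescope along an episode. The error of a model drawn from a set of posterior mass $q$ decouples with coefficient $A/q$. The penalty pays for $1/q$. Ranks are at worst uniformly distributed, so the average penalty is small.

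## Appendix A. The Hard Instance and Its GEC

### A.1 Construction

Number the actions from $0$. Set
$$k=m-1,\qquad \ell=\lfloor\log_AB^k\rfloor,\qquad A'=\lfloor B^k/A^\ell\rfloor,\qquad L=m+\ell+1,\qquad H=L+1.$$
The max-player's first action is always read modulo $A'$. Passwords lie in $\Theta=\{0,\dots,A'-1\}\times\{0,\dots,A-1\}^{L-1}$. Their number $N=A'A^{\ell+m}$ satisfies $N\ge4$ and $A^mB^{m-1}/2\le N\le A^mB^{m-1}$.

Encode a prefix by $X(a_{1:j})=a_1+A'\sum_{i=2}^ja_iA^{i-2}$, with $X(\emptyset)=0$. The *echo policy* plays, at step $j$,
$$\beta(a_{1:j-1})=\big\lfloor X(a_{1:j-1})/B^{\,j\bmod k}\big\rfloor\bmod B.$$

**Lemma 1.** For $k\le h<L$, the $k$ pairs $(a_j,\beta(a_{1:j-1}))$ with $h-k<j\le h$ determine $a_{1:h}$.

*Proof.* Let $X=X(a_{1:h-k})$. Since $h-k\le\ell+1$, we have $X<A'A^\ell\le B^k$. For each listed $j$, the offset $X(a_{1:j-1})-X$ is determined by the listed actions.

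Suppose $X\bmod B^r$ is known, where $0\le r<k$. Take the listed $j$ with $j\bmod k=r$. The offset gives the lowest $r$ base-$B$ digits of $X(a_{1:j-1})$, and $\beta$ gives the next digit. Subtracting the offset gives $X\bmod B^{r+1}$. By induction we recover $X$, and hence $a_{1:h-k}$. ∎

Fix $\Delta\in(0,1/4]$. The model $\theta\in\Theta$ has states $0,\dots,k$, which all emit $\bot$, and two visible absorbing states, *win* and *lose*. The only reward is $\mathbf 1\{o_H=\text{win}\}$. Play starts in state $k$.

A joint action at step $h$ *matches* if it equals $(\theta_h,\beta(\theta_{1:h-1}))$. For $h<L$ the transitions are as follows.

| State | Joint action | Next state |
|---|---|---|
| $k$ | match | $k$ |
| $k$ | $a_h=\theta_h$, but no match | win |
| $k$ | $a_h\ne\theta_h$ | $0$ |
| $j<k$ | no match | $0$ |
| $j<k-1$ | match | $j+1$ |
| $k-1$ | match | win or lose, by a fair coin |

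At step $L$, each state $0,\dots,k$ moves to win or lose. The probability of win is $1/2+\Delta$ if the state is $k$ and $a_L=\theta_L$. Otherwise it is $1/2$.

**Decodability.** Suppose $\bot$ is observed. If the window contains a mismatch, the state is the number of matches since the latest one. Otherwise the state is $k$. So the model is $m$-step decodable.

**Play against the echo.** The second row of the table never applies. The last row would require the last $k$ joint actions to match after some earlier $a_j\ne\theta_j$, which Lemma 1 excludes. The learner therefore sees only $\bot$ for $L$ steps, and then wins with probability
$$\tfrac12+\Delta\,\mathbf 1\{a_{1:L}=\theta\}.\tag{4}$$

**Value.** Playing $\theta$ earns at least $1/2+\Delta$ against every opponent. By (4), the value is $1/2+\Delta$ and the echo is minimax optimal.

### A.2 Proof of Theorem 3

**(a)** Let the opponent echo. Let $Z_\theta$ be the average over $t$ of the probability that $\pi^t$ plays $\theta$. Then $\sum_\theta Z_\theta=1$, and the regret in model $\theta$ is $\Delta T(1-Z_\theta)$.

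Let $\mathbb P_\theta$ be the law of the whole run in model $\theta$, and let $\mathbb P_0$ be its law when every final coin is fair. Let $n_\theta$ be the expected number of episodes under $\mathbb P_0$ in which $\theta$ is played. By (4) and the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=-\tfrac12n_\theta\log(1-4\Delta^2)\le4\Delta^2n_\theta.$$
Since $\sum_\theta n_\theta=T$, Pinsker's and Jensen's inequalities give
$$\frac1N\sum_\theta\mathbb E_\theta Z_\theta\le\frac1N+\Delta\sqrt{2T/N}.$$
For $\Delta=\frac14\wedge\sqrt{N/(8T)}$, this is at most $3/4$. Some model therefore has expected regret at least $\Delta T/4$, which proves (a).

**(b)** By exchanging the players, assume $A\ge B$. Use the construction with $B=1$ and let the min-player's actions have no effect. Then $N=A^m$, and the description leading to (4) holds for every exploration policy. Define $Z_\theta$ from the announced policy pairs and $n_\theta$ from the executed ones. The regret is again $\Delta T(1-Z_\theta)$, and the same calculation applies. ∎

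### A.3 Proof of Proposition 4

Let $f^1,\dots,f^{N-1}$ list the models other than $f^*$. Let $\pi^t$ play the password of $f^t$, and let $\nu^t$ be the echo. Then $\pi^t$ is maximin for $f^t$, and $\nu^t$ is a best response under $f^t$.

For $s<t$, the password of $f^s$ is wrong in both $f^t$ and $f^*$. By (4), every Hellinger term in (3) vanishes and the left side equals $T/4$. Hence $2H\sqrt{d_{\rm GEC}}+1\ge\frac14\sqrt{T/H}$. Since $T\ge64H$, we get $2H\sqrt{d_{\rm GEC}}\ge\frac18\sqrt{T/H}$. ∎

## Appendix B. Computation of $\omega$

Let $Q=S+|\mathcal O|$ and $M=2HQT^2$. Take the uniform prior on the $m$-step decodable models whose probability vectors are all proportional to vectors with entries in $\{0,\dots,M\}$.

Replace each probability vector $v$ of $f^*$ by the normalization of $\lceil Mv\rceil$. This preserves supports, so the resulting model $f$ is still decodable. Each entry falls by a factor of at most $1+Q/M$.

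The joint probability of a state and observation sequence has $2H$ factors. Hence $P_{f^*}(\tau)\le(1+Q/M)^{2H}P_f(\tau)$, and $f\in\mathcal F(1/T)$. Counting parameters gives
$$\omega(2T,p^0)\le2+H(S^2AB+S|\mathcal O|)\log(M+1).$$

## Appendix C. Technical Lemmas

These lemmas are variants of standard tools, proved here for completeness. Write
$$\rho_h^{f,g}(z,u)=\mathrm{TV}\big(P_{f,h}(\cdot|z,u),P_{g,h}(\cdot|z,u)\big).$$
When the argument is omitted, it is $(z_h,u_h)$. Expectation under $P_g^\sigma$ is written $\mathbb E_g^\sigma$.

**Lemma 2.** For all $f,g,\sigma$ and $0\le h<H$:

**(a)** $\mathbb E_g^\sigma[(\rho_h^{f,g})^2]\le8D^2_{\rm He}(P_f^\sigma,P_g^\sigma)$.

**(b)** $\mathrm{TV}(P_f^\sigma,P_g^\sigma)\le2\,\mathbb E_g^\sigma\big[1\wedge\sum_{j=0}^{H-1}\rho_j^{f,g}\big]$.

*Proof.* (a) Let $F$ and $G$ be the laws of $(x_h,u_h)$ under $f$ and $g$. The triangle inequality and data processing give
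$$D_{\rm He}(G\otimes P_{g,h},G\otimes P_{f,h})\le D_{\rm He}(G\otimes P_{g,h},F\otimes P_{f,h})+D_{\rm He}(F,G)\le2D_{\rm He}(P_f^\sigma,P_g^\sigma).$$
The square of the left side is the expected squared Hellinger distance between the kernels. Now use $\mathrm{TV}^2\le2D^2_{\rm He}$.

(b) While the two histories agree, use the same actions and couple the next observations maximally. Let $X_j=\sum_{i\le j}\rho_i^{f,g}$ along the $g$-trajectory, and let $X=X_{H-1}$. The trajectories differ with probability at most
$$P_g^\sigma(X>1)+\mathbb E_g^\sigma\sum_j\rho_j^{f,g}\,\mathbf 1\{X_j\le1\}.$$
Each of the two terms is at most $\mathbb E_g^\sigma[1\wedge X]$. ∎

**Lemma 3 (Decoupling).** Let $f$ be random. Suppose $0\le\alpha_f(w)\le\kappa(w)$ on a finite set, and let $\bar\alpha=\mathbb E_f\alpha_f$. For any bounded functions $\ell_f$,
$$\mathbb E_f\sum_w\alpha_f(w)\ell_f(w)\le\Big[\sum_w\kappa(w)\Big]^{1/2}\Big[\sum_w\bar\alpha(w)\,\mathbb E_f\ell_f(w)^2\Big]^{1/2}.$$

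*Proof.* Drop the points where $\bar\alpha=0$. Apply Cauchy–Schwarz to $(\alpha_f/\sqrt{\bar\alpha})(\sqrt{\bar\alpha}\,\ell_f)$ and use $\mathbb E_f\alpha_f^2\le\kappa\bar\alpha$. ∎

**Lemma 4 (Tilted posterior).** Let $G^t:\mathcal F\to[0,\bar G]$ be determined before episode $t$, and suppose
$$|G^t(f)-G^t(f^*)|\le2\bar G\max_\sigma\mathrm{TV}(P_f^\sigma,P_{f^*}^\sigma).$$
Let $p^t(f)\propto p^0(f)\exp\sum_{s<t}[\gamma G^s(f)+\frac12\log P_f(\tau^s)]$ with $\gamma\bar G\le1$. For any adaptively chosen policies $\sigma^t$,
$$\mathbb E\sum_{t=1}^T\Big[G^t(f^*)-\mathbb E_{f\sim p^t}G^t(f)+\frac{\mathcal E(p^t,\sigma^t)}\gamma\Big]\le\frac\omega\gamma+\gamma\bar G^2T.$$

*Proof.* Define
$$W_t=\mathbb E_{f\sim p^0}\prod_{s\le t}e^{\gamma(G^s(f)-G^s(f^*))}\sqrt{P_f(\tau^s)/P_{f^*}(\tau^s)}.$$
Given the past and $\sigma^t$, the mean of $W_t/W_{t-1}$ is
$$e^{-\gamma G^t(f^*)}\,\mathbb E_{f\sim p^t}\Big[e^{\gamma G^t(f)}\big(1-D^2_{\rm He}(P_f^{\sigma^t},P_{f^*}^{\sigma^t})\big)\Big].$$
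Use Jensen's inequality, $\log v\le v-1$, and $1\le e^v\le1+v+v^2$ on $[0,1]$. Summing over $t$ gives
$$\mathbb E\log W_T\le\mathbb E\sum_t\big[\gamma\mathbb E_{f\sim p^t}G^t(f)-\gamma G^t(f^*)+\gamma^2\bar G^2-\mathcal E(p^t,\sigma^t)\big].$$

For a lower bound, restrict the prior to $\mathcal F(\varepsilon)$ with $\varepsilon\le1$. Jensen's and Pinsker's inequalities give
$$\mathbb E\log W_T\ge\log p^0(\mathcal F(\varepsilon))-T(\sqrt2\,\varepsilon+\varepsilon^2/2)\ge\log p^0(\mathcal F(\varepsilon))-2T\varepsilon.$$
Since $\omega\le T$, values $\varepsilon>1$ do not affect the infimum defining $\omega(2T,p^0)$. Thus $\mathbb E\log W_T\ge-\omega$, and the claim follows. ∎

## Appendix D. Proofs for Algorithm 1

### D.1 Proof of Proposition 1

Call a history $x$ *feasible* if $\mathbb E_{f\sim p}P_f(x)>0$. For such $x$, let $p_x(f)\propto p(f)P_f(x)$.

A *continuation* from step $h$ is a sequence $(u_h,o_{h+1},\dots,o_H,u_H)$. A *continuation policy* is a joint policy that reads only the continuation so far. For a history $x$ with window $z$, let $Q^\sigma_{f,x}$ be the law of the continuation in model $f$ from state $\phi_{f,h}(z)$, under the continuation policy $\sigma$.

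By decodability, this is the conditional law given $x$ whenever $P_f(x)>0$. The conditional law in the mean model is therefore $\bar Q_x^\sigma=\mathbb E_{f\sim p_x}Q^\sigma_{f,x}$. For feasible histories of equal length, set
$$\mathrm{dist}(x,x')=\max_\sigma\mathrm{TV}(\bar Q_x^\sigma,\bar Q_{x'}^\sigma).$$

**Step 1: a potential.** Let $e(x)$ be the largest expected final distance of the posterior from $p$:
$$e(x)=\max_\sigma\ \mathbb E_{\bar Q_x^\sigma}\,\mathrm{TV}(p_{x_H},p).$$
This is the optimal value of a control problem with a terminal reward. Hence, for every joint action $u$,
$$\mathbb E_{o\sim\bar P(\cdot|x,u)}\,e(x,u,o)\le e(x).\tag{5}$$

Consider two joint laws of a model $f$ and a continuation $\xi$, namely $p_x(f)Q^\sigma_{f,x}(\xi)$ and $p(f)\bar Q_x^\sigma(\xi)$. They have the same $\xi$-marginal, and their conditional laws of $f$ are $p_{x_H}$ and $p$. Their total variation distance is therefore the expectation in the definition of $e(x)$.

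At $x=\emptyset$ this gives $e(\emptyset)=\delta(p)$. Taking $f$-marginals, and then using the triangle inequality, gives
$$\mathrm{TV}(p_x,p)\le e(x),\qquad\mathbb E_{f\sim p}\mathrm{TV}(Q^\sigma_{f,x},\bar Q_x^\sigma)\le2e(x).\tag{6}$$

**Step 2: representatives.** Scan the feasible histories of step $h$ in nondecreasing order of $e$. If an earlier representative $y$ has $\mathrm{dist}(x,y)\le8Se(x)$, set $R(x)=y$. Otherwise make $x$ a representative and set $R(x)=x$. In both cases,
$$e(R(x))\le e(x),\qquad\mathrm{dist}(x,R(x))\le8Se(x).\tag{7}$$
Let $\mathcal Y_h$ be the set of representatives. Map infeasible histories to an arbitrary representative.

Suppose there were $2S$ representatives. Any two of them, $y$ and $y'$, satisfy $\mathrm{dist}(y,y')>8S(e(y)\vee e(y'))$. Let $\sigma$ attain this distance. If $f$ decodes $y$ and $y'$ to the same state, then $Q^\sigma_{f,y}=Q^\sigma_{f,y'}$, and so
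$$\mathrm{TV}(Q^\sigma_{f,y},\bar Q^\sigma_y)+\mathrm{TV}(Q^\sigma_{f,y'},\bar Q^\sigma_{y'})\ge\mathrm{dist}(y,y').$$
By (6) and Markov's inequality, this event has $p$-probability less than $1/(2S)$. There are $S(2S-1)$ pairs, so the expected number of pairs sharing a state is less than $S$.

On the other hand, if $f$ decodes $n_s$ of the representatives to state $s$, the number of such pairs is $\sum_s\binom{n_s}2\ge\sum_s(n_s-1)=S$. This contradiction proves claim 1.

**Step 3: replacing histories.** Let $P^\circ$ be the finite-memory model that starts from $y_0=\emptyset$ and evolves by
$$o_h\sim\bar P(\cdot|y_{h-1},u_{h-1}),\qquad y_h^+=(y_{h-1},u_{h-1},o_h),\qquad y_h=R(y_h^+).$$
The histories $y_h^+$ are almost surely feasible. By (5) and (7), under every policy,
$$\mathbb E\,e(y_h)\le\mathbb E\,e(y_h^+)\le\mathbb E\,e(y_{h-1})\le\dots\le\delta(p).\tag{8}$$

Let $M_h$ follow $P^\circ$ until $y_h$ is computed, and afterwards follow the mean model as if the history had been $y_h$. The policy always sees the actual history. Then $M_0=\bar P$ and $M_H=P^\circ$.

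The models $M_{h-1}$ and $M_h$ give the same law to the actual history $x_h$. Given $x_h$, the policy becomes a continuation policy, and the two models continue from $y_h^+$ and $R(y_h^+)$ respectively. By (7) and (8),
$$\mathrm{TV}(M_{h-1}^\sigma,M_h^\sigma)\le8S\,\mathbb E\,e(y_h^+)\le8S\delta(p).$$
So $P^\circ$ is within $8SH\delta(p)$ of $\bar P$ under every policy.

**Step 4: dominated kernels.** Let $z(y)$ be the window of $y$. The kernel of $P^\circ$ is $\mathbb E_{f\sim p_y}P_{f,h}(\cdot|z(y),u)$. Define $\hat P$ with the same memory update and the kernel
$$\hat P_h(\cdot|y,u)=\mathbb E_{f\sim p}P_{f,h}(\cdot|z(y),u).$$
Claim 2 holds with $\mu_{h+1}(o)=\mathbb E_{f\sim p}\sum_s\mathbb O_{f,h+1}(o|s)$.

By (6), the two kernels differ by at most $e(y)$ in total variation. Coupling step by step and using (8) shows that $\hat P$ is within $H\delta(p)$ of $P^\circ$. This proves claim 3. ∎

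### D.2 Proof of Proposition 2

Drop the index $t$, and let $f,f',g$ be independent draws from $p$. Put
$$I(\sigma)=\mathbb E_{f,g}D^2_{\rm He}(P_f^\sigma,P_g^\sigma).$$
Let $I_0$ be its value at the maximizer in (1). By convexity, $\delta(p)\le\sqrt{2I_0}$. Proposition 1 gives, for every fixed $\sigma$,
$$\mathbb E_g\mathrm{TV}(P_g^\sigma,\hat P^\sigma)\le\eta:=10SH\delta(p).\tag{9}$$

Fix a player $i$. Let $\sigma_f$ be $\pi$ with player $i$ best responding under $f$, and let $I_i=\mathbb E_{f'}I(\sigma_{f'})$.

**Step 1: coverability of deviations.** Let $h\ge1$, $j=1\vee(h-m+1)$ and $w=(z_h,u_h)=(o_j,u_j,\dots,o_h,u_h)$. In $\hat P$, under any deviation of player $i$, the probability of $w$ is at most
$$\kappa(w)=\mu_j(o_j)\sum_{y_j\in\mathcal Y_j}\ \prod_{l=j}^h\pi_{-i,l}(u_l^{-i}|y_l,o_l)\prod_{l=j}^{h-1}\hat P_l(o_{l+1}|y_l,u_l).$$
Here $y_{j+1},\dots,y_h$ are computed from $y_j$ and $w$. To see the bound, condition on the play before $o_j$, use claim 2 of Proposition 1, and bound player $i$'s action probabilities by one.

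For fixed $o_j$, $y_j$ and $u^i_{j:h}$, the two products sum to one over the remaining coordinates. Hence
$$\sum_w\kappa(w)\le2S^2A_i^m.\tag{10}$$
For $h=0$ there is a single $w$, and we take $\kappa=1$.

**Step 2: the gap of one player.** Since $\pi$ is an equilibrium of $\hat P$,
$$V_{f,i}^{\sigma_f}-V_{f,i}^\pi\le H\,\mathrm{TV}(P_f^{\sigma_f},\hat P^{\sigma_f})+H\,\mathrm{TV}(P_f^\pi,\hat P^\pi).$$
Insert $P_g^{\sigma_f}$ into the first term. Since $g$ is independent of $f$, (9) gives
$$\mathbb E_f[V_{f,i}^{\sigma_f}-V_{f,i}^\pi]\le2H\eta+H\,\mathbb E_{f,g}\mathrm{TV}(P_f^{\sigma_f},P_g^{\sigma_f}).\tag{11}$$

Let $\alpha_{f,g,h}(w)$ be the smaller of the probabilities of $(z_h,u_h)=w$ under $P_g^{\sigma_f}$ and $\hat P^{\sigma_f}$. In Lemma 2(b), split $P_g^{\sigma_f}$ into $P_g^{\sigma_f}\wedge\hat P^{\sigma_f}$ and a remainder of mass $\mathrm{TV}(P_g^{\sigma_f},\hat P^{\sigma_f})$. Using (9) again,
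$$\mathbb E_{f,g}\mathrm{TV}(P_f^{\sigma_f},P_g^{\sigma_f})\le2\eta+2\sum_{h=0}^{H-1}\mathbb E_{f,g}\sum_w\alpha_{f,g,h}(w)\rho_h^{f,g}(w).\tag{12}$$

We have $\alpha_{f,g,h}\le\kappa$. Also, $\mathbb E_{f'}\alpha_{f',g,h}(w)$ is at most the probability of $w$ under $\mathbb E_{f'}P_g^{\sigma_{f'}}$. Apply Lemma 3 for fixed $g$, then (10), Lemma 2(a) and Jensen's inequality in $g$. Each of the $H$ summands in (12) is at most
$$\sqrt{2S^2A_i^m\cdot8I_i}=4SA_i^{m/2}\sqrt{I_i}.$$
Substituting into (11) gives
$$\mathbb E_f[V_{f,i}^{\sigma_f}-V_{f,i}^\pi]\le4H\eta+8SH^2A_i^{m/2}\sqrt{I_i}\le SH^2\big(57\sqrt{I_0}+8A_i^{m/2}\sqrt{I_i}\big).$$

**Step 3: summing over players.** Let $J=\sum_iA_i^{m/2}I_i/\Lambda$. Using $n\le\Lambda$, Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E_f\mathrm{Gap}_f(\pi)\le SH^2\Lambda\big(57\sqrt{I_0}+8\sqrt J\big)\le58SH^2\Lambda\sqrt{I_0+J}.$$
For the random exploration policy $\sigma$ of Algorithm 1, we have $I_0+J=2\,\mathbb E_\sigma I(\sigma)$.

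Independent copies $X,X'$ of a random vector satisfy $\mathbb E\|X-X'\|^2\le2\mathbb E\|X-v\|^2$ for every fixed $v$. Applied to square roots of probability vectors, this gives $I(\sigma)\le2\mathcal E(p,\sigma)$. The proposition follows. ∎

### D.3 Proof of Theorem 1

Apply Lemma 4 with $G^t(f)=\mathrm{Gap}_f(\pi^t)$ and $\bar G=nH$. The continuity condition holds because each value changes by at most $H\max_\sigma\mathrm{TV}(P_f^\sigma,P_{f^*}^\sigma)$. Also $\gamma\bar G\le1$, since $\omega\le T$.

Write $\bar{\mathcal E}_t=\mathbb E_{\sigma^t}\mathcal E(p^t,\sigma^t)$. By Proposition 2,
$$\mathbb E[\mathrm{Reg}^{\rm sp}(T)]\le\frac\omega\gamma+\gamma n^2H^2T+\mathbb E\sum_t\Big[K\sqrt{\bar{\mathcal E}_t}-\frac{\bar{\mathcal E}_t}\gamma\Big]\le\frac\omega\gamma+\gamma T\Big(n^2H^2+\frac{K^2}4\Big).$$
Since $nH\le K/2$, this is at most $\omega/\gamma+\gamma K^2T=2K\sqrt{T\omega}$. ∎

## Appendix E. Proofs for Algorithm 2

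### E.1 Proof of Proposition 3

Drop the index $t$. Write $\rho_h^f=\rho_h^{f,f^*}(z_h,u_h)$ and $Y_h=\mathbb E_{f\sim p}(\rho_h^f)^2$. Unmarked expectations are over the episode in $f^*$, including the learner's draws. Lemma 2(a) gives $\mathbb EY_h\le8\mathcal E$.

**Step 1: the initial penalty.** For fixed $z$, the rank satisfies $p\{f:q_{f,h}(z)\le v\}\le v$ for all $v\in[0,1]$. In particular, the conditioning events in Algorithm 2 almost surely have positive mass. It also follows that
$$\mathbb E_fc_{f,h}(z)\le H\int_0^1(1\wedge\lambda/v)\,dv=H\lambda\log(e/\lambda).$$

For a window $z$ spanning steps $j$ to $h$, every policy satisfies
$$P_g^\sigma(z_h=z)\le\sum_s\mathbb O_{g,j}(o_j|s)\,P_g(o_{j+1:h}\mid s_j=s,\ \text{actions }u_{j:h-1}\text{ forced}).$$
The right side does not depend on $\sigma$, and its sum over $z$ is at most $S(AB)^{m-1}$. By (2), $C_{f,g,0}=\max_\sigma\mathbb E_g^\sigma\sum_{h=1}^Hc_{f,h}(z_h)$. Therefore
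$$\mathbb E_fV_f^*-\mathbb E_fU_{f,0}=\mathbb E_{f,g}C_{f,g,0}\le H^2S(AB)^{m-1}\lambda\log(e/\lambda).\tag{13}$$

**Step 2: one step of play.** Let $0\le h<H$. Condition on $x_h$ and $f_0,\dots,f_h$, and write $f=f_h$. Since $\pi_{f,h}$ is maximin and $V_{f,h+1}\in[0,H]$,
$$V_{f,h}(z_h)\le\mathbb E\big[r_h+V_{f,h+1}(z_{h+1})+H\rho_h^f\big].$$
Since $c_{f,h+1}+C_{f,g,h+1}\in[0,H^2]$, the last line of (2) gives, for every $g$,
$$C_{f,g,h}(z_h)\ge\mathbb E\big[c_{f,h+1}(z_{h+1})+C_{f,g,h+1}(z_{h+1})-H^2\rho_h^g\big].$$
Average over $g\sim p$ and subtract. Resampling cannot lower $U$, so after removing the conditioning,
$$\mathbb EU_{f_h,h}(z_h)\le\mathbb E\Big[r_h+U_{f_{h+1},h+1}(z_{h+1})-c_{f_h,h+1}(z_{h+1})+H\rho_h^{f_h}+H^2\sqrt{Y_h}\Big].\tag{14}$$
At the last step, $\mathbb EU_{f_H,H}(z_H)\le\mathbb Er_H$.

**Step 3: the error of the sampled model.** Let $1\le h<H$. Condition on $x_h$, $f_0,\dots,f_{h-1}$ and $b_h$. The players move simultaneously, so $f_h$ still has the law prescribed by the algorithm. This law is at most $p/q$, where $q=q_{f_{h-1},h}(z_h)$.

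Apply Lemma 3 on the learner's action set, with $\alpha_f=\pi_{f,h}(\cdot|z_h)$ and $\kappa=1$. If $\bar Y$ is the conditional mean of $Y_h$, then the conditional mean of $\rho_h^{f_h}$ is at most
$$1\wedge\sqrt{A\bar Y/q}\le(1\wedge\lambda/q)+\frac{A\bar Y}{4\lambda}.$$
Hence
$$H\,\mathbb E\rho_h^{f_h}\le\mathbb Ec_{f_{h-1},h}(z_h)+2HA\mathcal E/\lambda.\tag{15}$$
For $h=0$ we have $f_0\sim p$, so $H\,\mathbb E\rho_0^{f_0}\le H\sqrt{8\mathcal E}$.

**Step 4: summation.** Sum (14) over $h$ and insert (15). Each penalty added in (15) cancels one subtracted in (14). We obtain
$$\mathbb E_fU_{f,0}\le V_{f^*}^{\pi,\nu}+2H^2A\mathcal E/\lambda+(H+H^3)\sqrt{8\mathcal E}.$$
Adding (13) completes the proof. ∎

### E.2 Proof of Theorem 2

The condition $T\ge16H^2d\omega$ gives $\gamma H\le1$ and $1/T\le\lambda\le1$. Apply Lemma 4 with $G^t(f)=V_f^*$ and $\bar G=H$, and then Proposition 3. Write $\mathcal E_t=\mathcal E(p^t,(\pi^t,\nu^t))$. Since $2H^2A/\lambda=1/(2\gamma)$,
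$$\mathbb E[\mathrm{Reg}^{\rm adv}(T)]\le\frac\omega\gamma+\gamma H^2T+4\gamma H^4dT\log(eT)+\mathbb E\sum_t\Big[6H^3\sqrt{\mathcal E_t}-\frac{\mathcal E_t}{2\gamma}\Big].$$
Each bracket is at most $18\gamma H^6$. The total is at most $\omega/\gamma+23\gamma H^6dT\log(eT)$, and substituting $\gamma$ gives the theorem. ∎
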